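# Degree Is Not Enough: The Worst-Case Error of Reducing Node-Differential Privacy to Edge-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from node-differential privacy (node-DP) to edge-DP run an edge-DP mechanism with its privacy budget divided by roughly the maximum degree $D$. Hu, Ding, and Dong asked whether a general reduction can increase the *error* by only a factor $\tilde O(D)$. Their framework N2E pursues this goal on the premise that error grows linearly in $1/\varepsilon$. We show that no reduction meets the goal for all vector-valued tasks.

Let $D\ge3$, $\varepsilon\le1$, and $\delta\le c\varepsilon^2$ for an absolute constant $c$. For tasks with $d$ outputs, we determine the worst-case ratio between $(\varepsilon,\delta)$-node-DP error on graphs of degree at most $D$ and $\varepsilon$-edge-DP error on all graphs. It is $\Theta(Dd)$ in every norm when $\delta=0$. For all $\delta$ in the range, it is $\Theta(Dd)$ in $\ell_1$ and $\Theta(D\sqrt{d\min\{d,\ln(1/\delta)\}})$ in $\ell_2$ and $\ell_\infty$. In particular, at $\varepsilon=1$ there is a task with edge-DP error $O(1)$ on every graph and node-DP error $\Omega(N)$ on $N$-node graphs of maximum degree three.

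These tasks are artificial and use very long node identifiers. For $D\ge24$, the same ratios hold for isomorphism-invariant tasks on much larger graphs. For $D\ge13$, an explicit task with identifiers in $\{1,\dots,N\}$ has a smaller but still polynomial gap.

## 1 Introduction

Differential privacy (DP) for graphs comes in two strengths. Edge-DP hides one relationship, while node-DP hides one person with all of that person's relationships. Many more mechanisms are known for the first notion, so it is useful to convert them to the second automatically.

The N2E framework of Hu, Ding, and Dong [11] is such a conversion. It privately estimates the maximum degree $\deg(G)$, clips the graph, and calls the edge-DP mechanism with its budget divided by about $\deg(G)$. The problem posed in [11] concerns accuracy: can a general conversion keep the error within a factor $\tilde O(\deg(G))$ of the edge-DP error? The affirmative answer given there relies on the observation that common mechanisms have error proportional to $1/\varepsilon$.

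This leaves open what happens for an arbitrary task. A particular mechanism might degrade quickly as its budget shrinks, yet a better conversion might avoid the loss. To exclude every conversion, we need a task that is easy under edge-DP and hard for all node-DP mechanisms. There are two challenges.

**Challenge 1. Hardness under approximate DP.** Packing arguments compare inputs that are far apart. With $\delta>0$, group privacy says nothing beyond distance about $\ln(1/\delta)/\varepsilon$. We therefore need a family of inputs connected by short steps, whose hardness accumulates over long distances.

**Challenge 2. Edge-DP accuracy on every input.** Such a family has many inputs lying between its members. An input halfway along many independent steps forces noise in many directions, even under edge-DP. The task must remain easy on all these inputs.

**Problem Statement.** *Suppose a task has an $\varepsilon$-edge-DP mechanism with error $\alpha$ on every graph. How small an error does this guarantee under node-DP on graphs of maximum degree at most $D$?*

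### 1.1 Our Results

We call the best guarantee, divided by $\alpha$, the *blow-up*. Table 1 gives our bounds. The lower bounds hold for all node-DP mechanisms, regardless of their running time or their use of the edge-DP mechanism.

| Norm on $\mathbb R^d$ | Node privacy | Target in [11] | Blow-up |
|---|---|---|---|
| any | $\delta=0$ | $\tilde O(D)$ | $\Theta(Dd)$ |
| $\ell_1$ | $(\varepsilon,\delta)$ | $\tilde O(D)$ | $\Theta(Dd)$ |
| $\ell_2$, $\ell_\infty$ | $(\varepsilon,\delta)$ | $\tilde O(D)$ | $\Theta(D\sqrt{d\Lambda})$ |
| any | $(\varepsilon,\delta)$ | $\tilde O(D)$ | $\Omega(D\sqrt{d\Lambda})$ and $O(Dd)$ |

*Table 1. Worst-case blow-up in expected error for $D\ge3$, $0<\varepsilon\le1$, and $0\le\delta\le e^{-45}\varepsilon^2$. Here $\Lambda=\min\{d,\ln(1/\delta)\}$.*

To address **Challenge 1**, we index the hard inputs by the vertices of a large-girth *host graph*. We choose the answers so that, for any fixed output, the vertices where it is accurate span a forest. A counting argument then shows that a node-DP mechanism cannot be accurate everywhere.

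To address **Challenge 2**, we encode host vertices as cosets of the host graph's cycle space. Any input near the code can be decoded stably to one point of the host graph. The task is thus locally one-dimensional, and an edge-DP mechanism answers it with error $O(1/\varepsilon)$ for every $d$ (Theorem 4.8).

In $\ell_1$, the hard graphs have $N=O(D+d/\varepsilon)$ nodes, but their identifiers have exponentially many bits. Two variants show that the failure of the $\tilde O(D)$ target does not depend on such identifiers.

- For $D\ge24$, Table 1 holds for isomorphism-invariant tasks, without a polynomial bound on $N$ (Theorem 4.8).
- For $D\ge13$ and $\delta\le1/N$, an explicit $\ell_1$ task on the nodes $\{1,\dots,N\}$, with $N=O(d(D+\log d)/\varepsilon)$, has blow-up $\Omega(Dd^{1/2-6/D})$ (Theorem 4.1).

The matching upper bounds (Theorem 5.2) take the mean of the edge-DP mechanism and add fresh noise. So in the first three rows of Table 1, the best general use of an edge-DP mechanism is to extract a sensitivity bound from it.

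## 2 Related Work

Projections and Lipschitz extensions for node-DP go back to Blocki et al. [3] and Kasiviswanathan et al. [13]. Jain, Smith, and Wagaman [12] reduce node-DP to edge-DP given a degree threshold, and N2E [11] selects the threshold privately. Borgs et al. [5] extend any pure DP mechanism from a restricted domain at the cost of doubling $\varepsilon$. Most recently, Aden-Ali et al. [1] give a randomized projection that removes a degree promise from node-DP mechanisms. These conversions control the privacy parameter. They do not bound how the error of an arbitrary task responds when that parameter shrinks.

For linear queries on unrestricted histograms, the optimal error is proportional to $1/\varepsilon$ up to logarithmic factors [10, 16]. The rates $d/\varepsilon$ and $\sqrt{d\ln(1/\delta)}/\varepsilon$ are familiar from lower bounds for queries of sensitivity one [10, 18]. Those queries remain hard at a constant multiple of the budget, so they do not give the separation we need. De [7], building on McGregor et al. [14], proves pure DP lower bounds for nonlinear queries that fade to zero away from well-separated codewords. We borrow this fading device. We are not aware of earlier work that determines the ratio between the two optimal errors for the same task.

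Our encoding comes from coarse geometry. Arzhantseva, Guentner, and Špakula [2] used $\mathbb Z/2$-homology covers to build bounded-geometry spaces that embed coarsely in Hilbert space but lack Yu's property A. Ostrovskii [17] used related lifts to embed graphs of large girth in $\ell_1$. The elements of our cosets are the vertices of such a cover. Our forest argument is a quantitative DP counterpart of Willett's theorem [19] that large-girth graphs of minimum degree three lack property A.

## 3 Preliminaries

### 3.1 Notation

Input graphs are finite and simple, with positive integers as node identifiers. A *task* is a map $Q$ from graphs to $\mathbb R^d$, equipped with a norm $\|\cdot\|$. The *error* of a mechanism $\mathcal M$ on $G$ is $\mathbb E\|\mathcal M(G)-Q(G)\|$. We write $[n]=\{1,\dots,n\}$ and $[z]_a^b=\min\{b,\max\{a,z\}\}$. All hidden constants are absolute, and we have not optimized them.

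### 3.2 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(G)\in A]\le e^\varepsilon\Pr[\mathcal M(G')\in A]+\delta$$
for all neighbors $G,G'$ and all events $A$. Edge-neighbors differ in one edge. Node-neighbors differ by one node and its incident edges. We omit $\delta$ when it is zero.

We require tasks and edge-DP mechanisms to ignore isolated nodes. Otherwise edge-DP could publish the node set exactly, and a separation would be trivial. Node-DP mechanisms are unrestricted.

We use sequential composition and *group privacy* [8]. The latter says that inputs joined by a chain of at most $s$ neighbor steps satisfy the inequality above with parameters $(s\varepsilon,\,se^{s\varepsilon}\delta)$.

### 3.3 Common DP Mechanisms

A function has *sensitivity* $\Gamma$ if it changes by at most $\Gamma$ between neighbors. For $\ell_1$-sensitivity $\Gamma$, adding independent $\mathrm{Lap}(\sigma)$ noise to each coordinate is $(\Gamma/\sigma)$-DP [8]. If each score $F(a)$ has sensitivity $\Gamma$, sampling $a$ with probability proportional to $e^{-\kappa F(a)}$ is $2\kappa\Gamma$-DP [15].

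**Lemma 3.1.** *Let $\varepsilon\le1$. A function into $\mathbb R^d$ of sensitivity $\Gamma$ has an $\varepsilon$-DP mechanism with error $d\Gamma/\varepsilon$. If the norm is $\ell_2$ or $\ell_\infty$ and $0<\delta\le1/2$, it has an $(\varepsilon,\delta)$-DP mechanism with error $O(\Gamma\sqrt{d\ln(1/\delta)}/\varepsilon)$.*

The first mechanism adds noise with density proportional to $e^{-\varepsilon\|y\|/\Gamma}$ [10]. The $\ell_2$ bound is the Gaussian mechanism [8], and the $\ell_\infty$ bound is [9, Theorem 1].

### 3.4 Two Probability Bounds

The first bound is a special case of a theorem of Bobkov and Chistyakov.

**Lemma 3.2 ([4, Theorem 1]).** *The sum of $j$ independent uniform points of a convex body $K\subset\mathbb R^d$ has density at most $(e/j)^{d/2}/\mathrm{vol}(K)$.*

The second follows from a union bound over subsets.

**Lemma 3.3.** *Suppose each of $s$ successive draws repeats an earlier value with conditional probability at most $\beta\le1$. Then more than $\gamma s$ repeats occur with probability at most $(2\beta^\gamma)^s$.*

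## 4 Methodology

Section 4.1 gives an explicit example that already rules out a blow-up of $\tilde O(D)$. Sections 4.2 and 4.3 build the host graph and encode it in input graphs. Sections 4.4 and 4.5 analyze the resulting task under the two privacy notions, and Section 4.6 sets the parameters.

### 4.1 Strawman and Roadmap

The simplest idea is to store each of $d$ bits in many edges but few nodes.

**Theorem 4.1.** *Let $D\ge13$, $d\ge2$, and $0<\varepsilon\le1$. There is a task with values in $\ell_1^d$, on graphs with nodes in $[N]$ for $N=O(d(D+\log d)/\varepsilon)$, such that:*

1. *an efficient $\varepsilon$-edge-DP mechanism has error at most $44\sqrt d/\varepsilon$ on every graph;*
2. *every $(\varepsilon,1/N)$-node-DP mechanism has error $\Omega(Dd^{1-6/D}/\varepsilon)$ on some graph of maximum degree at most $D$.*

*Proof.* Put $b=\lceil\max\{1,6\ln d/D\}/\varepsilon\rceil$, $\ell=bD$, and $N=db(D+1)$. Partition $[N]$ into $d$ groups of $b$ stars, each with $D$ leaves. Let $x_i\in[0,\ell]$ count the star edges of group $i$ present in $G$, and let $t=\sum_i\min\{x_i,\ell-x_i\}$. Define
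$$Q(G)_i=\Big[1-\frac{t}{\ell\sqrt d}\Big]_0^1\cdot[3x_i-\ell]_0^\ell .$$
The mechanism adds $\mathrm{Lap}(2/\varepsilon)$ to $t$ and to each $x_i$, then evaluates this formula. It is $\varepsilon$-edge-DP.

Replacing the noisy $t$ by the true one changes the output by at most $2\sqrt d/\varepsilon$ in expectation. If $t\ge\ell\sqrt d$, no error remains. Otherwise, at most $6\sqrt d$ coordinates have $\min\{x_i,\ell-x_i\}\ge\ell/6$, and each contributes at most $6/\varepsilon$. Every other coordinate is affected only by noise in excess of $\ell/6$, so it contributes at most $(6/\varepsilon)e^{-\varepsilon\ell/12}\le6/(\varepsilon\sqrt d)$. The total is at most $44\sqrt d/\varepsilon$.

For the lower bound, choose $z\in\{0,1\}^d$ uniformly. Start with all the stars and delete the centers in each group with $z_i=0$. The answer is $\ell z$. Put $K=e^{\varepsilon b}\le e^2d^{6/D}$, so that $bK/N\le1/2$.

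Guess $z_i$ by thresholding the $i$th output at $\ell/2$, and let $p_a$ be the probability of a wrong guess given $z_i=a$. Group privacy gives $1-p_0\le Kp_1+1/2$, hence $p_0+p_1\ge1/(2K)$. The average error is therefore at least $d\ell/(8K)$, and $\ell\ge D/\varepsilon$. ∎

This example falls short of $Dd$ mainly because of Challenge 2: about $\sqrt d$ bits can be undecided at once. We will replace the cube $\{0,1\}^d$ by a graph that is locally a tree.

Until Section 4.6, fix a norm on $\mathbb R^d$, a budget $0<\varepsilon\le1$, and an integer $b$ such that
$$L:=\varepsilon b\in[14,15d].$$
Put $T=2d$ and $g=2\cdot10^5\,T$.

### 4.2 The Host Graph

The host graph has *vertices* and *links*. We reserve *nodes* and *edges* for input graphs. Paths are simple.

**Lemma 4.2.** *There are a finite connected graph $B=(V_B,E_B)$, a map $\varphi:V_B\to\mathbb R^d$, integers $h\ge g$ and $n$, a radius $R$, and a set $I(e)\subseteq[n]$ of at most $b$ colors for each link $e$, with the following properties.*

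1. **Size.** *All degrees lie in $[8e^{2L},576e^{2L}]$, no cycle has length at most $g$, and $|E_B|\le e^{Lh}$.*
2. **Short steps.** *$\|\varphi(v)\|\le T$ for every vertex, and $\|\varphi(u)-\varphi(v)\|\le1$ for every link $uv$.*
3. **Forests.** *For every $y\in\mathbb R^d$, the links having an endpoint $v$ with $\|\varphi(v)-y\|<R$ form a forest.*
4. **Many colors.** *Every path with $j\le h$ links carries at least $0.98jb$ distinct colors.*

*We may take $R=\Omega(\sqrt{d/L})$ and $n=O(d(L+\ln 2d)/\varepsilon)$. If the norm is $\ell_1$ and $L\le15$, we may instead take $R=\Omega(d)$ and $n=O(d/\varepsilon)$.*

*Proof.* We first choose a space $\mathcal X\subset\mathbb R^d$ with its uniform distribution, a symmetric *compatibility* relation, a random step, and numbers $p,k,R$.

*General norm.* Let $\mathcal X$ be the ball of radius $2d$. Points are compatible if their distance is at most $1$, and a step adds a uniform point of the unit ball. Put $p=(2d)^{-d}$, $k=\lceil d/L\rceil$, and $2R=e^{-94}\sqrt k$. For $j\in\{k,k+1\}$ we have $3Lj\le3d+6L\le93d$. By Lemma 3.2, the sum of $j$ steps has norm below $2R$ with probability at most $(2R\sqrt{e/k})^d\le e^{-93d}$.

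*The $\ell_1$ norm with $L\le15$.* Let $C_1$ be a large constant. If $d<C_1$, the general case suffices. Otherwise let $\mathcal X=\{0,1\}^d$. Points are compatible if they differ in exactly one coordinate, and a step flips a uniform coordinate. Put $p=d2^{-d}$, $k=\lfloor d/C_1\rfloor$, and $2R=k/2$. For $j\in\{k,k+1\}$, a displacement below $2R$ requires more than $j/4$ repeated coordinates. By Lemma 3.3, this has probability at most $(2(2/C_1)^{1/4})^j\le e^{-45j}$.

In both cases $k\le d$ and
$$\Pr[\,j\text{ independent steps move less than }2R\,]\le e^{-3Lj}\qquad(j=k,k+1).\tag{1}$$
For a fixed point, the uniform distribution restricted to its compatible points is at most $p$ times the law of one step from it. Moreover, two uniform points are compatible with probability at least $p/2$. In the first case this follows from $(1-1/(2d))^d\ge1/2$.

*The random graph.* Set
$$\Delta=64e^{2L}\le e^{3L},\qquad J=1+\lceil\Delta^g/p\rceil,\qquad q=\frac{\Delta}{(J-1)p}\le\Delta^{1-g}.$$
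Let $h=\max\{g,\lceil2\ln J/L\rceil\}$ and $n=C_2bh$, where $C_2$ is an integer constant with $2C_2^{-0.02}\le e^{-4}$. Since $h=O(d+\ln(1/p)/L)$, the bounds on $n$ hold.

Take $J$ vertices with independent uniform labels $\varphi(v)\in\mathcal X$. Link each compatible pair independently with probability $q$. Give each link $b$ independent uniform colors from $[n]$.

The expected number of links is at least $J\Delta/4$. Conditioned on a link being present, the expected number of other links touching it is at most $2\Delta$. Call it *crowded* if at least $8\Delta$ others touch it. By Markov's inequality, the expected number of uncrowded links is at least $3J\Delta/16$.

Exposing a path one vertex at a time shows that the expected number of $j$-link paths is at most $J\Delta^j$. A condition on the displacement of the labels multiplies this bound by its probability under $j$ independent steps. We count three kinds of defects in expectation.

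- Cycles of length at most $g$ number at most $\sum_{j\le g}J\Delta^{j-1}q\le2J$.
- Paths with $k$ or $k+1$ links whose end labels are less than $2R$ apart number at most $2J$, by (1).
- Paths violating Property 4 number at most $\sum_{j\ge1}J\Delta^je^{-4jb}\le J$. This uses Lemma 3.3 with $\beta=1/C_2$, and $b\ge L$.

Delete all crowded links and one link from each defect. In some outcome at least $3J\Delta/16-5J\ge J\Delta/8$ links remain, and all degrees are at most $9\Delta$. Now repeatedly delete vertices of degree below $\Delta/8$. This removes fewer than $J\Delta/8$ links, so a nonempty graph remains. Let $B$ be one of its components. Properties 1, 2, and 4 hold.

For Property 3, call $v$ *close* if $\|\varphi(v)-y\|<R$, and suppose every link of some cycle has a close endpoint. The cycle is longer than $g>k+1$. Starting from a close vertex, one of the vertices $k$ or $k+1$ steps along the cycle is also close. Their labels are less than $2R$ apart, but all such paths were destroyed. ∎

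### 4.3 Distance-Preserving Encoding

Fix a root $o\in V_B$. For each vertex $v$, let $\mathcal S_v$ consist of the link sets $S\subseteq E_B$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. This family is nonempty because $B$ is connected. For a link $e=uv$, the map $S\mapsto S\triangle\{e\}$ is a bijection from $\mathcal S_u$ to $\mathcal S_v$.

Let $E_i$ be the set of links carrying color $i$, and define the set of *items*
$$U=\{(i,A):i\in[n],\ A\subseteq E_i\}.$$
The *active* items of $S$ are the $n$ pairs $(i,S\cap E_i)$. Given a weight $w\ge3$, let $x^S\in\mathbb R^U$ equal $w$ on active items and zero elsewhere. Put $\ell=1.96\,wb$.

We regard links as unit intervals, so $B$ is a continuous metric space with distance $\mathrm{dist}$. Let $\rho=\min\{\mathrm{dist},h\}$, which is also a metric.

**Lemma 4.3.** *If $S\in\mathcal S_u$ and $S'\in\mathcal S_v$, then $\|x^S-x^{S'}\|_1\ge\ell\,\rho(u,v)$.*

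*Proof.* Assume $u\ne v$. These are the only odd-degree vertices of $S\triangle S'$, so that set contains a path from $u$ to $v$. The first $\rho(u,v)$ links of the path carry at least $0.98\,b\,\rho(u,v)$ colors. For each such color $i$ we have $S\cap E_i\ne S'\cap E_i$, which contributes $2w$ to the distance. ∎

We next realize these vectors as input graphs.

**Lemma 4.4.** *In each setting below, there are graphs $G^S$ and a map $x$ from all graphs to $\mathbb R^U$, ignoring isolated nodes, such that:*

1. *$x$ has $\ell_1$-sensitivity $1$ under edge changes, and $x(G^S)=x^S$;*
2. *$G^S$ and $G^{S\triangle\{e\}}$ are joined by at most $2b$ node-neighbor steps, and all graphs in this chain have maximum degree at most $D$.*

*In setting (a), $D\ge3$, $w=D$, and $G^S$ has $n+\max\{n,D\}$ nodes. In setting (b), $D\ge24$, $w=D/8$, and $x$ is invariant under graph isomorphism.*

*Proof.* In both settings, reserve one *hub* identifier per item. The graph $G^S$ consists of a fixed base graph and the hubs of the active items. Toggling $e$ changes at most $b$ active items. Deleting the old hubs and then inserting the new ones gives the chain.

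(a) The base consists of $n'=\max\{n,D\}$ isolated *anchors*. A hub of color $i$ is joined to anchors $i,\dots,i+D-1$ modulo $n'$. At most one hub of each color is present at a time, so degrees never exceed $D$. For an arbitrary graph $G$, let $x(G)_a$ count the edges between the hub of item $a$ and the anchors. Property 1 is immediate.

(b) Number the items $1,\dots,|U|$. For each item $a$, the base contains $D$ disjoint paths with $a$ nodes each. The hub of $a$ is joined to one end of each of these paths.

In an arbitrary graph, walk from each leaf through nodes of degree two until reaching a node of another degree. If that node has degree at least three and the walk has $a\le|U|$ edges, the leaf contributes $1/8$ to $x(G)_a$. Then $x$ is isomorphism-invariant and $x(G^S)=x^S$.

Now insert an edge. An endpoint of old degree zero affects only itself. An endpoint of old degree one affects itself and at most one other leaf. An endpoint of old degree two affects at most two leaves, and an endpoint of larger degree affects none. So at most four contributions change, each by at most $2/8$ in $\ell_1$. ∎

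### 4.4 The Task and Its Edge-DP Mechanism

#### 4.4.1 Decoding

For an input graph $G$, a vertex $v$, and a point $z$ of $B$, define
$$f_v=\frac1\ell\min_{S\in\mathcal S_v}\|x(G)-x^S\|_1,\qquad t=\min_vf_v,\qquad F(z)=\max_v\big(\rho(z,v)-1.02f_v\big).$$
Under edge changes, $t$ has sensitivity $1/\ell$ and each $F(z)$ has sensitivity $1.02/\ell$. The function $F$ is 1-Lipschitz in $z$. Lemma 4.3 gives
$$f_u+f_v\ge\rho(u,v).\tag{2}$$

The nearest codeword can jump when one edge changes, so we decode by minimizing $F$ instead.

**Lemma 4.5.** *If $t\le T$, then $F$ has a unique minimizer $\pi$, and*
$$F(z)-F(\pi)\ge0.99\,\rho(z,\pi)\quad\text{for all }z.$$
*If $\mathrm{dist}(z,\pi)\le2$, then $F(z)-F(\pi)=\mathrm{dist}(z,\pi)$. If $f_v=0$, then $\pi=v$.*

*Proof.* Let $f_{v_0}=t$. If $f_v>101t$, then (2) gives
$$1.02(f_v-t)\ge f_v+t\ge\rho(v,v_0),$$
so the term of $v$ in $F$ never exceeds the term of $v_0$. Discard all such $v$. By (2), the remaining vertices lie within distance $r=102T<h$ of $v_0$.

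Let $\mathcal T$ be the closed ball of radius $g/4$ about $v_0$. By the girth bound, $\mathcal T$ is a tree whose path metric agrees with $\mathrm{dist}$, and hence with $\rho$. Let $\pi$ minimize $F$ on $\mathcal T$. Then $\mathrm{dist}(\pi,v_0)\le r$, since otherwise a step toward $v_0$ would lower every remaining term.

Take $z\in\mathcal T\setminus\{\pi\}$. Some remaining vertex $v$ attaining the maximum at $\pi$ has $\pi$ on its path to $z$. Otherwise a small step toward $z$ would lower $F$. The term of this vertex gives $F(z)\ge F(\pi)+\mathrm{dist}(z,\pi)$, and the Lipschitz property gives equality. This covers all points within distance $2$ of $\pi$.

Take $z\notin\mathcal T$, and let $v$ be a remaining vertex attaining the maximum at $\pi$. Then
$$F(z)-F(\pi)\ge\rho(z,v)-\rho(\pi,v)\ge\rho(z,\pi)-2\rho(\pi,v)\ge\rho(z,\pi)-4r .$$
Since $\rho(z,\pi)\ge g/4-r\ge400r$, the stated inequality follows, and it implies uniqueness.

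Finally, if $f_v=0$, then (2) gives $F=\rho(\cdot,v)$, so $\pi=v$. ∎

Extend $\varphi$ along each link so that it moves only near the midpoint. Let $\psi(s)=[25(s-0.48)]_0^1$. At distance $s$ from $u$ on the link $uv$, the value of $\varphi$ is
$$\varphi_{uv}(s)=(1-\psi(s))\,\varphi(u)+\psi(s)\,\varphi(v).$$
This formula is defined for all real $s$. It is 25-Lipschitz, has norm at most $T$, and satisfies $\varphi_{uv}(s)=\varphi_{vu}(1-s)$.

Let $\chi(t)=[1-t/T]_0^1$. **The task** is
$$Q(G)=\begin{cases}\ell\,\chi(t)\,\varphi(\pi)&\text{if }t<T,\\0&\text{otherwise.}\end{cases}$$
By Lemma 4.5,
$$Q(G^S)=\ell\,\varphi(v)\quad\text{for all }S\in\mathcal S_v.\tag{3}$$

#### 4.4.2 The Mechanism

Write $m_e$ for the midpoint of a link $e$.

> **Algorithm 1: Edge-DP mechanism for $Q$**
>
> 1. Sample a link $e=v_1v_2$ with probability proportional to $\exp(-\kappa F(m_e))$, where $\kappa=0.9\,wL$.
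> 2. Set $\tilde s=\frac12\big(1+F(v_1)-F(v_2)\big)+\mathrm{Lap}\big(50/(\varepsilon\ell)\big)$.
> 3. Set $\tilde t=t+\mathrm{Lap}\big(50/(\varepsilon\ell)\big)$.
> 4. Return $\ell\,\chi(\tilde t)\,\varphi_{v_1v_2}(\tilde s)$.

**Lemma 4.6.** *Algorithm 1 is $\varepsilon$-edge-DP and has error $O(1/\varepsilon)$ on every graph.*

*Proof.* Step 1 spends $2\kappa\cdot1.02/\ell<0.94\varepsilon$. Steps 2 and 3 spend $0.0204\varepsilon$ and $0.02\varepsilon$. The total is below $\varepsilon$.

For accuracy, replacing $\tilde t$ by $t$ changes the output by at most $\ell|\tilde t-t|$, whose expectation is $50/\varepsilon$. Removing the noise from $\tilde s$ changes it by at most $1250/\varepsilon$ in expectation. Let $Y_e$ be the value of $\varphi_{v_1v_2}(\tilde s)$ with this noise removed.

If $t\ge T$, we are done. Assume $t<T$. We will show that
$$\mathbb E\|Y_e-\varphi(\pi)\|=O(\theta),\qquad\text{where }\theta=e^{-0.03wL}<\tfrac12 .\tag{4}$$
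This suffices because $\ell\theta=1.96\,wL\,e^{-0.03wL}/\varepsilon=O(1/\varepsilon)$.

Put $\Delta_+=576e^{2L}$. Since $L\ge14$, we have $\Delta_+\le e^{2.5L}$. Since $w\ge3$, it follows that
$$\Delta_+e^{-0.96\kappa}\le\theta.\tag{5}$$

Let $e^*=uu'$ be a link containing $\pi$, with $s=\mathrm{dist}(\pi,u)\le1/2$. The equality in Lemma 4.5 gives $Y_{e^*}=\varphi(\pi)$.

Give each link the weight $\exp(-\kappa(F(m_e)-F(\pi)))$, and let $Z$ be the total weight. Considering first $e^*$ alone, and then all links at $u$, we obtain
$$Z\ge e^{-\kappa(1/2-s)},\qquad Z\ge\frac{\Delta_+}{72}\,e^{-\kappa(1/2+s)}.\tag{6}$$

Links with $\mathrm{dist}(\pi,m_e)\ge h$ contribute to (4) at most
$$2T\,e^{Lh}\,e^{-0.99\kappa h+\kappa/2}\le e^{-\kappa}\le\theta .$$
Here we used $L\le0.38\kappa$, $2T\le h\le e^{0.1\kappa h}$, and $h\ge3$.

For any other link $e\ne e^*$, a shortest route from $\pi$ to $m_e$ exits $e^*$ through $u$ or $u'$, crosses $j\ge0$ whole links, and then crosses half of $e$. For a given exit and a given $j$, there are at most $\Delta_+^{j+1}$ such links, and each has $\|Y_e-\varphi(\pi)\|\le j+2$. We bound the total probability of each class using Lemma 4.5 and (5).

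- **Exit $u'$, $j\ge0$.** The distance is $(j+1)+(1/2-s)$. By the first bound in (6), the probability is at most $(\Delta_+e^{-0.98\kappa})^{j+1}\le\theta^{j+1}$.
- **Exit $u$, $j\ge1$.** The distance is $j+(1/2+s)$. By the second bound in (6), the probability is at most $72(\Delta_+e^{-0.98\kappa})^j\le72\theta^j$.
- **Exit $u$, $j=0$.** Write $e=uv$. The equality in Lemma 4.5 gives $F(v)=F(u)+1$, so $Y_e=\varphi(u)$. If $s\le0.48$, this equals $\varphi(\pi)$ and contributes no error. Otherwise the same equality and (6) bound the probability by $\Delta_+e^{-2\kappa s}\le\theta$.

Multiplying by $j+2$ and summing over $j$ proves (4). ∎

### 4.5 Node-DP Lower Bound

Crossing a link costs a node-DP mechanism only a factor $e^{2L}$, which is smaller than the degree of $B$. The forest property turns this into an error bound.

**Lemma 4.7.** *Suppose $\delta\le\varepsilon e^{-3L}$. Let $\mathcal M$ satisfy $(\varepsilon,\delta)$-node-DP, at least among graphs of maximum degree at most $D$. Then for some vertex $v$ and some $S\in\mathcal S_v$,*
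$$\Pr\big[\|\mathcal M(G^S)-Q(G^S)\|\ge\ell R\big]\ge2/3 .$$

*Proof.* Let $P_v$ be the law of $\mathcal M(G^S)/\ell$ for uniform $S\in\mathcal S_v$. For a link $e=uv$, couple $P_u$ and $P_v$ by the bijection $S\mapsto S\triangle\{e\}$. Lemma 4.4 and group privacy give, for every event $A$,
$$P_v(A)\le e^{2L}P_u(A)+2be^{2L}\delta\le e^{2L}P_u(A)+\tfrac18 .\tag{7}$$
The last step uses $2be^{2L}\delta\le2Le^{-L}$.

Let $A_v=\{y:\|y-\varphi(v)\|<R\}$ and $a=\min_vP_v(A_v)$. For each $y$, root every tree of the forest in Lemma 4.2, by a rule depending only on that forest. For adjacent $v,u$, let $A_{vu}$ be the set of $y\in A_v$ for which $u$ is a child of $v$.

If $y\in A_v$, then all links at $v$ lie in the forest, so $v$ has at least $\deg_B(v)-1$ children. For fixed $u$, the sets $A_{vu}$ are disjoint, because $u$ has at most one parent. Summing over ordered adjacent pairs and applying (7),
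$$a\,(2|E_B|-|V_B|)\le\sum_{(v,u)}P_v(A_{vu})\le e^{2L}\sum_{(v,u)}P_u(A_{vu})+\frac{2|E_B|}{8}\le e^{2L}|V_B|+\frac{2|E_B|}8 .$$
The minimum degree gives $e^{2L}|V_B|\le2|E_B|/8$. Hence $\frac78a\le\frac14$, so $a<1/3$. Averaging over $S\in\mathcal S_v$ for a minimizing $v$, and using (3), completes the proof. ∎

### 4.6 Combined Construction

**Theorem 4.8.** *Let $D\ge3$, $d\ge1$, $0<\varepsilon\le1$, and $0\le\delta\le e^{-45}\varepsilon^2$. Put $\Lambda=\min\{d,\ln(1/\delta)\}$. For every norm on $\mathbb R^d$, there is a task such that:*

1. *some $\varepsilon$-edge-DP mechanism has error $O(1/\varepsilon)$ on every graph;*
2. *every $(\varepsilon,\delta)$-node-DP mechanism misses the answer by $\Omega(D\sqrt{d\Lambda}/\varepsilon)$, with probability at least $2/3$, on some graph of maximum degree at most $D$ with $O(D+d(\Lambda+\ln2d)/\varepsilon)$ nodes.*

*For the $\ell_1$ norm, the lower bound can be taken to be $\Omega(Dd/\varepsilon)$, on graphs with $O(D+d/\varepsilon)$ nodes. If $D\ge24$ and the bounds on the number of nodes are dropped, the tasks can be made isomorphism-invariant.*

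*Proof.* Put $L^*=\min\{15d,\frac13\ln(\varepsilon/\delta)\}\ge15$ and $b=\lfloor L^*/\varepsilon\rfloor$. Then $L=\varepsilon b$ lies in $(L^*-1,L^*]$. Thus $14\le L\le15d$ and $\delta\le\varepsilon e^{-3L}$. Also $L=\Theta(\Lambda)$, because $\varepsilon\ge\sqrt\delta$.

Use setting (a) of Lemma 4.4. Lemma 4.6 gives the first claim. Lemma 4.7 gives the second, with
$$\ell R=\Omega\Big(\frac{DL}{\varepsilon}\sqrt{\frac dL}\Big)=\Omega\Big(\frac{D\sqrt{d\Lambda}}{\varepsilon}\Big).$$
The number of nodes is $O(D+n)$, which Lemma 4.2 bounds as stated.

For $\ell_1$, take $L^*=15$ and use the last sentence of Lemma 4.2. For isomorphism invariance, use setting (b) of Lemma 4.4 and note that $Q$ depends on $G$ only through $x(G)$. ∎

## 5 A Matching Reduction

The upper bound needs a clipping map that is stable on all graphs. We obtain one by pruning the greedy projection of Day, Li, and Lyu [6]. The proof adapts the stability of that projection's degrees.

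**Lemma 5.1.** *For every integer $D\ge1$, there is a map $\Pi$ on graphs that fixes all graphs of maximum degree at most $D$ and sends node-neighbors to graphs differing in at most $7D$ edges.*

*Proof.* Scan the edges in lexicographic order. Accept an edge if both endpoints have fewer than $2D$ accepted edges. Let $A_v$ be the set of accepted edges at $v$, and let $r_v=2D-|A_v|$. After the scan, $v$ *approves* the first $\min\{r_v,|A_v|\}$ edges of $A_v$. The map $\Pi$ keeps the edges approved by both endpoints. If $\deg(G)\le D$, it keeps every edge.

Let $G'$ be $G$ with an added node $z$. Run the two scans together, using primes for $G'$. For $v\ne z$, track
$$\Phi_v=\min\{|A_v\triangle A'_v|,\ r_v+r'_v\}.$$
Each of the at most $2D$ accepted edges at $z$ raises $\sum_v\Phi_v$ by at most one. An edge treated alike in both scans does not raise the sum.

Suppose an edge of $G$ is accepted in only one scan, say the unprimed one. Some endpoint $u$ has $r'_u=0$. Then $|A_u\triangle A'_u|\ge r_u$, so $\Phi_u=r_u$ both before and after this step, and $\Phi_u$ drops by one. The other endpoint's value rises by at most one. Thus $\sum_v\Phi_v\le2D$ at the end.

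Adding one element to $A_v$ changes the approved set in at most three elements. Also, the two approved sets at $v$ have total size at most $r_v+r'_v$. They therefore differ in at most $3\Phi_v$ elements. This accounts for at most $6D$ changed edges away from $z$, and $z$ approves at most $D$ edges. ∎

**Theorem 5.2.** *Let $D\ge1$ and $0<\varepsilon\le1$. Suppose a task into $\mathbb R^d$ has an $\varepsilon$-edge-DP mechanism with error at most $\alpha$ on every graph. Then it has an $\varepsilon$-node-DP mechanism with error $O(Dd\,\alpha)$ on graphs of maximum degree at most $D$. In $\ell_2$ and $\ell_\infty$, for $0<\delta\le1/2$, it has an $(\varepsilon,\delta)$-node-DP mechanism with error $O(D\sqrt{d\ln(1/\delta)}\,\alpha)$ on these graphs. Privacy holds on all graphs.*

*Proof.* Let $P_G$ be the output law of the edge-DP mechanism and $\mu(G)$ its mean. Then $\|\mu(G)-Q(G)\|\le\alpha$. For edge-neighbors $G,G'$, the likelihood ratio lies in $[e^{-\varepsilon},e^\varepsilon]$, so
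$$\|\mu(G')-\mu(G)\|=\Big\|\int\big(y-Q(G)\big)\Big(\frac{dP_{G'}}{dP_G}(y)-1\Big)\,dP_G(y)\Big\|\le(e^\varepsilon-1)\alpha\le2\varepsilon\alpha.\tag{8}$$
By Lemma 5.1, $\mu\circ\Pi$ has node sensitivity at most $14D\varepsilon\alpha$. Release it with Lemma 3.1. On graphs of maximum degree at most $D$, its bias is at most $\alpha$. ∎

Theorems 4.8 and 5.2 together give Table 1.

## 6 Application

**The N2E target.** Take $D=3$, $\varepsilon=1$, and $\delta\le e^{-45}$ in the $\ell_1$ case of Theorem 4.8. The edge-DP error is $O(1)$ everywhere, while the node-DP error is $\Omega(N)$ on some $N$-node graph of maximum degree three. So no general reduction has blow-up $\tilde O(\deg(G))$.

Allowing N2E's clipping bias does not change this conclusion. By (8), deleting the edges of $s$ nodes of degree at most $D$ changes $Q$ by at most $2\alpha+2\varepsilon\alpha Ds$. This is $\tilde O(D)\alpha$ for $s=\tilde O(1/\varepsilon)$.

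Our result is consistent with the utility theorem of [11], which is stated in terms of the edge-DP error at the reduced budget. It shows that turning that theorem into an $\tilde O(\deg(G))$ error ratio requires an assumption on the task, such as bounded output dimension or error linear in $1/\varepsilon$.

**Comparison with ignoring the input.** For $d\ge\varepsilon D$, the $\ell_1$ lower bound is $\Omega(DN)$. By (8), the constant answer $\mu(\emptyset)$ has error at most $\alpha+\varepsilon\alpha DN=O(DN)$ on the hard graphs, since $N\ge b\ge1/\varepsilon$. On this family, node-DP mechanisms therefore beat a constant answer by at most a constant factor in worst-case error.

**Error as a function of the budget.** An $(\varepsilon/3,\delta/9)$-edge-DP mechanism is $(\varepsilon,\delta)$-node-DP among graphs of maximum degree three, so Lemma 4.7 applies to it. Under the conditions of Theorem 4.8, dividing the budget by three can thus raise the optimal $\ell_1$ error from $O(1/\varepsilon)$ to $\Omega(d/\varepsilon)$ within edge-DP itself.

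**Limitations.** Our tasks are designed to be extremal, and the bounds say nothing against N2E on standard statistics such as the edge count. The tight construction is not computationally efficient. It uses either exponentially long identifiers or, in the isomorphism-invariant version, doubly exponentially many nodes. Theorem 4.1 avoids these features but does not match the upper bound.

## 7 Future Work

For constant $D$ and $\varepsilon$, identifiers in $[N]$, and $\delta=1/N$, Theorem 4.1 gives blow-up $\tilde\Omega(N^{1/2-6/D})$, while a constant answer gives $O(N)$. Closing this gap would show how much long identifiers contribute. We also leave open the case $D=2$ and the exact blow-up under approximate DP for general norms. Finally, it would be useful to know whether vectors of fixed-size subgraph counts can have a blow-up polynomial in their dimension.
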